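# Transient performance of MPC for tracking with an active cost bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model predictive control (MPC) for tracking, terminal ingredients can be replaced by a bound $\eta$ on the predicted tracking cost. The known performance estimate for this scheme needs $\eta$ to be at least the optimal cost $V$ of regulation to the target. We remove this restriction and obtain an estimate on the whole feasible set, under the same controllability and horizon conditions and slightly weaker assumptions on the cost. For $V>\eta$ and offset cost weight $\lambda\ge1$, the closed-loop cost is $O(V^{3/2}\min\{\eta,\lambda\sqrt V\})$. The implied constant depends only on the constants in the assumptions and on the relative margin in the horizon condition. Systems with nonconvex constraints attain this order. Shrinking the bound online improves the estimate to $O(V(\eta+\sqrt V))$ and changes nothing if $V\le\eta$. When $V$ exceeds a constant multiple of the horizon, no deterministic controller with the same lookahead and finite cost on the same feasible set has a better worst-case order.

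## I. Introduction

Model predictive control (MPC) computes a feedback for a constrained system by solving a finite horizon optimal control problem at every time step [1]. Since the objective usually expresses what the user wants to minimize, one would like to know how much of it the closed loop accumulates.

*MPC for tracking* [2], [3], surveyed in [4], also optimizes over an artificial reference and penalizes its offset from the target. The problem can therefore be feasible while the target is far out of reach. Soloperto, Köhler and Allgöwer [5] showed that such a scheme needs no terminal ingredients if the predicted tracking cost is constrained by a parameter $\eta$ and the horizon $N$ exceeds a multiple of $\eta$.

The performance of MPC for tracking has mostly been studied when the target is a feasible choice of artificial reference. This is the setting of the local optimality results in [3], [6] and of the transient estimate with terminal ingredients in [7], which was extended to multi-agent systems in [8]. Closest to our work, Ehmann, Köhler and Allgöwer [9, Thm. 2] give a transient estimate for the scheme of [5], with the offset cost weighted by a factor $\lambda$. They require $\eta\ge\hat\eta$, where $\hat\eta$ bounds the optimal cost $V$ of all initial states considered. The case $V>\eta$, in which the artificial reference is actually needed, is not covered. Their own simulation uses $\eta\le10$ against an optimal cost of about $209$. In this case, the Lyapunov analysis of [5] only gives a bound proportional to $\lambda$, whereas asymptotic optimality calls for $\lambda\to\infty$. Related results are the suboptimality estimates for a fixed target in [10]–[12] and the finite-time convergence of feasibility governors for linear MPC [13].

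In this work, we bound the transient performance for every feasible initial state and every $\eta$ and $N$ covered by the stability theorem in [9] (Theorem 1). The bound is uniform in $\lambda$ and contains no closed-loop quantities. For $V>\eta$ and large $\lambda$, it has order $\eta V^{3/2}$, which is attained by systems with nonconvex constraints (Theorem 4). A simple update of the cost bound reduces this to $\eta V+V^{3/2}$ (Theorem 2). The latter order is optimal among safe deterministic controllers with lookahead $N$, once $V$ exceeds a multiple of $N$ (Theorem 5). We also obtain a design with $N$ as its only parameter, as asked for in [9] (Theorem 3). Finally, an example shows that raising $\eta$ can increase the closed-loop cost by an arbitrarily large factor.

*Notation:* We write $\mathbb I_{a:b}=\{a,\dots,b\}$, $|v|_{v'}=\|v-v'\|_2$ and $(s)_+=\max\{s,0\}$. The closed ball of radius $\kappa$ around $x$ is $\mathcal B_\kappa(x)$.

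## II. Problem formulation

Consider $x(t+1)=f(x(t),u(t))$ with continuous $f$ and constraints $(x(t),u(t))\in\mathbb Z$, where $\mathbb Z\subset\mathbb R^n\times\mathbb R^m$ is compact. Let $X$ be the projection of $\mathbb Z$ onto the state space, and let $x_u(k,x)$ be the solution from $x$ under the input sequence $u$. The set $\mathbb U^K_{\mathbb X}(x)$ contains the sequences that satisfy the constraints for $K$ steps and end in $\mathbb X\cap X$, or converge to $\mathbb X$ if $K=\infty$.

The references $r=(x_r,u_r)$ range over $\mathbb S=\{r\in\mathbb Z_r\mid x_r=f(x_r,u_r)\}$, where $\mathbb Z_r\subseteq\operatorname{int}\mathbb Z$ is closed. The best reachable reference $r_{\rm d}=(x_{\rm d},u_{\rm d})$ minimizes an offset cost $T$ over $\mathbb S$. Given a stage cost $\ell\ge0$, performance is measured by
$$J_K^{\rm d}(x,u)=\sum_{k=0}^{K-1}\ell(x_u(k,x),u(k),r_{\rm d}).\tag{1}$$
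We set $V_\infty(x)=\inf\{J^{\rm d}_\infty(x,u)\mid u\in\mathbb U^\infty_{\{x_{\rm d}\}}(x)\}$.

**Assumption 1.** $T(r_{\rm d})=0$, and there is $c^T>0$ such that
$$0\le T(r)\le c^T(1+|x_r|_{x_{\rm d}}^2)\quad\text{for all }r\in\mathbb S.\tag{2}$$

Since $\mathbb S$ is compact, this follows from [9, Assm. 1].

## III. MPC for tracking

This section states the scheme and the two inequalities behind its stability. The next three assumptions are required for all $(x,u)\in\mathbb Z$ and $r,\hat r\in\mathbb S$, with $d=|\hat r|_r$ and $\ell^*(x,r)=\min\{\ell(x,u,r)\mid(x,u)\in\mathbb Z\}$.

**Assumption 2.** There are $c_1^\ell,c_2^\ell>0$ with
$$c_1^\ell|x|_{x_r}^2\le\ell^*(x,r)\le c_2^\ell|x|_{x_r}^2.\tag{3}$$

**Assumption 3.** There are $c_3^\ell,c_4^\ell>0$ with
$$\ell(x,u,\hat r)\le c_3^\ell\,\ell(x,u,r)+c_4^\ell d^2.\tag{4}$$

**Assumption 4.** There are $c_5^\ell,c_6^\ell,c_7^\ell\ge0$ with
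$$\ell(x,u,\hat r)\le(1+c_7^\ell d)\,\ell(x,u,r)+c_5^\ell d^2+c_6^\ell d.\tag{5}$$

In [7], [9], (5) is assumed with $c_7^\ell=0$. For a quadratic cost, $c_6^\ell$ then grows with the diameter of $\mathbb Z$. Our weaker version avoids this. If $\omega$ is the largest eigenvalue of the weights, then (4) and (5) hold with $c_3^\ell=2$, $c_4^\ell=2\omega$, $c_5^\ell=\omega$ and $c_6^\ell=c_7^\ell=\sqrt\omega$.

With $J_N(x,u,r)=\sum_{k=0}^{N-1}\ell(x_u(k,x),u(k),r)$, the standard MPC problem for a fixed reference is
$$\mathcal J_N^{\rm s}(x,r)=\min_u\{J_N(x,u,r)\mid(x_u(k,x),u(k))\in\mathbb Z,\ k\in\mathbb I_{0:N-1}\}.\tag{6}$$
We abbreviate $V_N(x)=\mathcal J_N^{\rm s}(x,r_{\rm d})$, so that $V_N\le V_\infty$. The remaining assumptions are those of [9].

**Assumption 5.** There are $\sigma>0$ and $\gamma\ge1$ such that $\mathcal J_N^{\rm s}(x,r)\le\gamma\ell^*(x,r)$ for all $N\in\mathbb N$, $r\in\mathbb S$ and $x\in X$ with $\ell^*(x,r)\le\sigma$.

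**Assumption 6.** There are $c_1^{\rm r},c_2^{\rm r}>0$ such that for all $r\in\mathbb S$ and $\theta\in[0,1]$, some $\hat r\in\mathbb S$ satisfies $|\hat r|_r\le c_1^{\rm r}\theta|r|_{r_{\rm d}}$ and $T(\hat r)\le T(r)-c_2^{\rm r}\theta|r|_{r_{\rm d}}^2$.

Taking $\theta=1$ gives
$$T(r)\ge c_2^{\rm r}|r|_{r_{\rm d}}^2.\tag{7}$$
We may assume $c_1^{\rm r}\ge1$, and we set $c^{\rm r}=c_2^{\rm r}/c_1^{\rm r}$. For $0<d\le|r|_{r_{\rm d}}$, the choice $\theta=d/(c_1^{\rm r}|r|_{r_{\rm d}})$ yields $\hat r\in\mathbb S$ with
$$|\hat r|_r\le d,\qquad T(\hat r)\le T(r)-c^{\rm r}d\,|r|_{r_{\rm d}}.\tag{8}$$

The MPC for tracking problem of [5], [9] is
$$\begin{aligned}H^*_{N,\eta}(x)=\min_{u,\;r\in\mathbb S}\ &J_N(x,u,r)+\lambda T(r)\\ \text{s.t. }\ &J_N(x,u,r)\le\eta,\\ &(x_u(k,x),u(k))\in\mathbb Z,\quad k\in\mathbb I_{0:N-1}.\end{aligned}\tag{9}$$
Its set of feasible states is $\mathcal X_{N,\eta}$, and the feedback $\mu_{N,\eta}$ applies the first optimal input. We assume that minima are attained, which holds if $\ell$ and $T$ are continuous. Our results hold for any selection of minimizers. Note that if $(u,r)$ solves (9), then $u$ solves (6) for this $r$.

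For some $\beta\in(0,1)$, the parameters satisfy
$$\lambda\ge1,\qquad\eta\ge\gamma\sigma,\qquad(1-\beta)N\ge N_\eta:=\tfrac\eta\sigma\max\{1,\gamma-1\}.\tag{10}$$
Every horizon $N>N_\eta$ admitted in [9, Thm. 1] has such a margin $\beta$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. *They depend only on $\beta$ and the constants in Assumptions 1–6.* We often use $\eta\ge\sigma$ to absorb lower-order terms. For $0\le w\le\eta$, let
$$\alpha_N(w)=1-\frac{(\gamma-1)\max\{\gamma,w/\sigma\}}{N}\ \ge\ \beta.\tag{11}$$

**Lemma 1.** *Let Assumption 5 and (10) hold, and let $\mathcal J_N^{\rm s}(x,r)\le w\le\eta$. If $u$ solves (6) and $x^+=f(x,u(0))$, then*
$$\mathcal J_N^{\rm s}(x^+,r)\le\mathcal J_N^{\rm s}(x,r)-\alpha_N(w)\,\ell(x,u(0),r).\tag{12}$$

**Lemma 2.** *Let Assumptions 1–6 and (10) hold. Every solution $(u,r)$ of (9) satisfies*
$$\ell(x,u(0),r)\ge c\min\{1,H^*_{N,\eta}(x)\}.\tag{13}$$

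Lemma 1 is the usual relaxed dynamic programming inequality, cf. [9]–[11]. Lemma 2 adapts [5, Prop. 2] and [7, Lem. 2] so that its constant does not depend on the size of $\mathbb S$. The proofs are in Appendices A and B.

Along the closed loop, let $x_t$, $u_t$, $r_t$ and $H_t$ denote the state, input, artificial reference and optimal value. Set $\ell_t=\ell(x_t,u_t,r_t)$ and $\rho_t=|r_t|_{r_{\rm d}}$. By Lemma 1, $r_t$ is still feasible at time $t+1$. Together with (7), this gives
$$\beta\ell_t\le H_t-H_{t+1},\qquad c_2^{\rm r}\rho_t^2\le T(r_t)\le H_t/\lambda.\tag{14}$$
Since $\min\{1,H_t\}\ge H_t/(1+H_0)$, (13) and (14) imply, with some $c\in(0,1)$,
$$H_t\le H_0\Big(1-\frac{c}{1+H_0}\Big)^t.\tag{15}$$
Moreover, $|x_t|_{x_{\rm d}}\le\sqrt{\ell_t/c_1^\ell}+\rho_t\le C\sqrt{H_t}$, so $x_t\to x_{\rm d}$ exponentially.

## IV. Transient performance estimate

We now bound (1) for the closed loop on all of $\mathcal X_{N,\eta}$. The offset enforced by the cost bound is
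$$\tau_{N,\eta}(x)=\inf\{T(r)\mid r\in\mathbb S,\ \mathcal J_N^{\rm s}(x,r)\le\eta\}.$$
It does not depend on $\lambda$, and it vanishes if $V_N(x)\le\eta$. Directly from (9),
$$H^*_{N,\eta}(x)\le\eta+\lambda\tau_{N,\eta}(x),\qquad H^*_{N,\eta}(x)\le V_N(x)\ \text{ if }V_N(x)\le\eta.\tag{16}$$

We first treat states whose optimal value is at most $\eta$.

**Proposition 1.** *Let Assumptions 1–6 and (10) hold. If $h=H^*_{N,\eta}(x)\le\eta$, then*
$$J^{\rm d}_\infty(x,\mu_{N,\eta})\le\frac h{\alpha_N(h)}+C(1+h)\Big(\sqrt{\frac h\lambda}+\frac h\lambda\Big).$$
*In particular, this cost is at most $C\eta^2$.*

*Proof.* We have $\mathcal J_N^{\rm s}(x_t,r_t)\le H_t\le h$ for all $t$. Lemma 1 with $w=h$ gives $\alpha_N(h)\ell_t\le H_t-H_{t+1}$, hence $\sum_t\ell_t\le h/\alpha_N(h)$. As in [7], [9], (5) then yields
$$J^{\rm d}_\infty(x,\mu_{N,\eta})\le\frac h{\alpha_N(h)}+\sum_{t=0}^\infty\big(c_7^\ell\rho_t\ell_t+c_5^\ell\rho_t^2+c_6^\ell\rho_t\big).$$
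By (14), $\rho_t\le C\sqrt{H_t/\lambda}$ and $\sum_t\rho_t\ell_t\le Ch\sqrt{h/\lambda}$. By (15), $\sum_tH_t\le C(1+h)h$ and $\sum_t\sqrt{H_t}\le C(1+h)\sqrt h$. The claim follows. ∎

If the offset $\tau_{N,\eta}(x)$ is positive, $H_0$ grows with $\lambda$ and the rate in (15) deteriorates. The next lemma supplies a second decrease mechanism: the tracking cost released in one step pays for a definite displacement of the reference. A similar idea underlies explicit reference governors [14], which move the reference according to the unused part of a Lyapunov level.

**Lemma 3.** *Let Assumptions 4 and 5 and (10) hold. There is $c_{\rm b}\in(0,1]$, depending only on $\beta$ and the constants in these assumptions, with the following property. If $\mathcal J_N^{\rm s}(x,r)\le\eta$, $u$ solves (6) and $x^+=f(x,u(0))$, then*
$$\mathcal J_N^{\rm s}(x^+,\hat r)\le\mathcal J_N^{\rm s}(x,r)\quad\text{for all }\hat r\in\mathbb S\text{ with }|\hat r|_r\le c_{\rm b}\,\ell(x,u(0),r)/\eta.$$

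The proof is in Appendix A. We can now state the main result.

**Theorem 1.** *Let Assumptions 1–6 and (10) hold. Let $x\in\mathcal X_{N,\eta}$ and $K\in\mathbb N_0\cup\{\infty\}$, and write $V=V_N(x)$ and $\tau=\tau_{N,\eta}(x)$.*

*(i) If $V\le\eta$, then*
$$J_K^{\rm d}(x,\mu_{N,\eta})\le\frac V{\alpha_N(V)}+C(1+V)\Big(\sqrt{\frac V\lambda}+\frac V\lambda\Big).\tag{17}$$

*(ii) If $V>\eta$, then*
$$J_K^{\rm d}(x,\mu_{N,\eta})\le C\big(\eta(\eta+\tau)+\min\{\eta\tau^{3/2},\lambda\tau^2\}\big).\tag{18}$$
*Moreover, $\tau\le CV$, and therefore*
$$J_K^{\rm d}(x,\mu_{N,\eta})\le C\,V^{3/2}\min\{\eta,\lambda\sqrt V\}.\tag{19}$$

*Proof.* Since $\ell\ge0$, it suffices to consider $K=\infty$. Part (i) follows from (16) and Proposition 1, whose bound increases with $h$.

For (ii), let $t_1$ be the first time with $H_t\le\eta$. For $t<t_1$, Lemma 2 gives $\ell_t\ge c$, so $t_1$ is finite by (14). By Proposition 1, the cost from $t_1$ on is at most $C\eta^2$. For every $t$, (4), (14) and (16) give
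$$\ell(x_t,u_t,r_{\rm d})\le c_3^\ell\ell_t+c_4^\ell\rho_t^2,\qquad\rho_t^2\le\bar\rho^2:=(\tau+\eta/\lambda)/c_2^{\rm r}.\tag{20}$$
As $\ell_t\le\eta$, the step $t_1-1$, if it exists, costs at most $C(\eta+\tau)$. It remains to sum $\ell_t$ and $\rho_t^2$ over $I=\mathbb I_{0:t_1-2}$, which we may assume to be nonempty.

*Step 1: a decrease proportional to $\lambda$.* Let $t\in I$ and $d_t=c_{\rm b}\ell_t/\eta$. If $\rho_t\le d_t$, Lemma 3 with $\hat r=r_{\rm d}$ would give $V_N(x_{t+1})\le\eta$. Then $H_{t+1}\le\eta$ by (16), contradicting $t+1<t_1$. Hence
$$\rho_t>d_t\ge c/\eta.\tag{21}$$
We may thus apply (8) to $r_t$ with $d=d_t$. By Lemma 3, the resulting $\hat r$ is feasible at time $t+1$ with a tracking cost of at most $\mathcal J_N^{\rm s}(x_t,r_t)$. Therefore
$$H_t-H_{t+1}\ge\lambda c^{\rm r}c_{\rm b}\,\rho_t\ell_t/\eta.$$
Summing from any $s\in I$ and using $H_{t_1-1}>\eta$, we obtain
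$$\sum_{t=s}^{t_1-2}\rho_t\ell_t\le C\eta\,\frac{H_s-\eta}\lambda.\tag{22}$$
Now take $s=0$, sum (14) in the same way, and use (16). This gives
$$\sum_{t\in I}\rho_t\ell_t\le C\eta\tau,\qquad\sum_{t\in I}\ell_t\le\lambda\tau/\beta.\tag{23}$$

*Step 2: the stage costs.* Let $s$ be the first index in $I$ with $\rho_s<1$, and let $s=t_1-1$ if there is none. For $t<s$ we have $\ell_t\le\rho_t\ell_t$, so these terms sum to at most $C\eta\tau$.

If $s\in I$, then $(H_s-\eta)/\lambda\le T(r_s)\le2c^T$ by (2). Also $\ell_t\le C\eta\rho_t\ell_t$ on $I$ by (21). Thus (22) bounds the remaining terms by $C\eta^2$. In total, $\sum_{t\in I}\ell_t\le C\eta(\eta+\tau)$.

*Step 3: the offsets.* Since $\ell_t\ge c$ on $I$, (23) gives
$$\sum_{t\in I}\rho_t^2\le C\min\Big\{\bar\rho\sum_{t\in I}\rho_t\ell_t,\ \bar\rho^2\sum_{t\in I}\ell_t\Big\}\le C\min\{\eta\tau\bar\rho,\ \lambda\tau\bar\rho^2\}.$$
If $\lambda\tau\le\eta$, then $\lambda\bar\rho^2\le C\eta$ and the sum is at most $C\eta\tau$. Otherwise $\bar\rho^2\le C\tau$ and the sum is at most $C\min\{\eta\tau^{3/2},\lambda\tau^2\}$. With (20), this proves (18).

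*Step 4: elimination of $\tau$.* By (3), $c_1^\ell|x|_{x_{\rm d}}^2\le V$, and every reference that is feasible at $x$ satisfies $c_1^\ell|x|_{x_r}^2\le\eta<V$. Hence $|x_r|_{x_{\rm d}}^2\le4V/c_1^\ell$. Since $V>\sigma$, (2) gives $\tau\le CV$. Finally, $\eta(\eta+\tau)\le C\eta V\le C\min\{\eta V^{3/2},\lambda V^2\}$, which proves (19). ∎

To compare with [9], let $c_2^\ell\kappa^2\le\sigma$. A trajectory that ends in $\mathcal B_\kappa(x_{\rm d})$ can be extended by Assumption 5. As in [9, Prop. 2], this gives
$$V_N(x)\le\inf_{u\in\mathbb U^K_{\mathcal B_\kappa(x_{\rm d})}(x)}J_K^{\rm d}(x,u)+\gamma c_2^\ell\kappa^2.$$
Thus (17) and (19) bound the closed-loop cost in terms of the best $K$-step transient.

By [9, Lem. 1], the hypotheses of [9, Thm. 2] imply $V\le\eta$, so that theorem concerns only case (i). There, (17) replaces its factor $1/\alpha_N(\eta)$ by $1/\alpha_N(V)$, and its sum over closed-loop references by an a priori bound. Case (ii) has no counterpart in [9]. Since $\mathcal X_{N,\eta}$ is invariant and independent of $T$, Theorem 1 can also be applied anew after each change of the external reference, provided the new offset cost satisfies Assumptions 1 and 6.

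## V. Transient performance with a shrinking cost bound

The factor $\eta$ in (19) comes from Lemma 3. A prediction that uses the entire bound may contain of the order of $\eta$ stages, and moving the reference affects all of them. This suggests withdrawing part of the released cost. At time $t$, we solve (9) with $\eta_t$ in place of $\eta$, where
$$\eta_0=\eta,\qquad\eta_{t+1}=\max\{\gamma\sigma,\ \eta_t-\beta\ell_t\}.\tag{24}$$
We denote the resulting closed-loop input by $\tilde\mu_{N,\eta}$. Constraints that force the predicted cost to decrease are a known way to stabilize suboptimal MPC [15], [16]. Here, one is imposed on the tracking cost alone, in order to improve performance.

**Theorem 2.** *In the setting of Theorem 1, the scheme with (24) is recursively feasible and $x_t\to x_{\rm d}$ exponentially. If $V\le\eta$, it has the same closed-loop solutions as the scheme with fixed $\eta$. If $V>\eta$, then*
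$$J_K^{\rm d}(x,\tilde\mu_{N,\eta})\le C\big(\eta(\eta+\tau)+\tau^{3/2}\big)\le C\,V\big(\eta+\sqrt V\big).\tag{25}$$

*Proof.* Now $H_t=H^*_{N,\eta_t}(x_t)$, and (10) holds for every $\eta_t\in[\gamma\sigma,\eta]$. By Lemma 1, $\mathcal J_N^{\rm s}(x_{t+1},r_t)\le\eta_t-\beta\ell_t\le\eta_{t+1}$. Hence $r_t$ remains feasible, and (13)–(15) and (20) continue to hold. This proves the first claim.

If $V\le\eta$, then $H_0\le\eta_0$, and (14) gives $H_t\le\eta_t$ by induction. Any minimizer at $x_t$ for the bound $\eta$ then has a tracking cost of at most $H^*_{N,\eta}(x_t)\le H_t\le\eta_t$. The problems with bounds $\eta$ and $\eta_t$ therefore have the same minimizers.

Let $V>\eta$, and let $t_0\le\infty$ be the first time with $\eta_t=\gamma\sigma$. We have $\beta\ell_t=\eta_t-\eta_{t+1}$ whenever $t+1<t_0$, and always $\ell_t\le\eta$. Hence $\sum_{t<t_0}\ell_t\le C\eta$. By (14), (20) and (13),
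$$\rho_t^2\le C\min\{H_t,\eta+\tau\}\le C(\eta+\tau)\min\{1,H_t\}\le C(\eta+\tau)\ell_t.$$
So the cost before $t_0$ is at most $C\eta(\eta+\tau)$.

If $t_0<\infty$, the scheme continues with the fixed bound $\gamma\sigma$, and $\tau_{N,\gamma\sigma}(x_{t_0})\le T(r_{t_0})\le H_0/\lambda\le\eta+\tau$. Either case of Theorem 1 bounds the remaining cost by $C(\eta+\tau)^{3/2}\le C(\eta^2+\tau^{3/2})$. The second inequality in (25) follows from $\tau\le CV$ and $\eta<V$. ∎

When the external reference changes, $\eta_t$ can be reset to $\eta$ without losing feasibility.

## VI. Asymptotic performance estimate

The right-hand side of (17) does not contain $\eta$. The cost bound may therefore grow in proportion to the horizon, although $\alpha_N(\eta)$ then need not tend to one.

**Theorem 3.** *Let Assumptions 1–6 hold and $V_\infty(x)<\infty$. Suppose that $\lambda=\lambda(N)\to\infty$ and $\eta=\eta(N)$ satisfy (10) with a fixed $\beta$, as well as $\eta\ge V_\infty(x)$, for all large $N$. Then*
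$$\lim_{N\to\infty}J^{\rm d}_\infty(x,\mu_{N,\eta})=V_\infty(x).$$
*In particular, choose*
$$\lambda=N,\qquad\eta=\frac{\sigma N}{2\max\{1,\gamma-1\}},\qquad\beta=\tfrac12.\tag{26}$$
*Then, as soon as $\eta\ge\max\{\gamma\sigma,V_\infty(x)\}$,*
$$0\le J^{\rm d}_\infty(x,\mu_{N,\eta})-V_\infty(x)\le C(1+V_\infty(x))^2/\sqrt N.$$
*The same statements hold for $\tilde\mu_{N,\eta}$.*

*Proof.* Since $V=V_N(x)\le V_\infty(x)\le\eta$, the state $x$ is feasible and (17) applies. By (11), $V/\alpha_N(V)\le V+C(1+V)^2/N$. The last term of (17) is at most $C(1+V)^2/\sqrt\lambda$. Conversely, the closed-loop input is admissible and steers the state to $x_{\rm d}$, so its cost is at least $V_\infty(x)$. Theorem 2 transfers the result to $\tilde\mu_{N,\eta}$. ∎

Given $\gamma$ and $\sigma$, the design (26) has $N$ as its only parameter and does not depend on the initial state. Feasible states with $V_N(x)>\eta$ are covered by (19) or (25). We have not tried to optimize the rates in $N$ and $\lambda$.

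## VII. Lower performance bounds

We show that (19) and (25) have the right order, using the following *test systems*. The state is $x=(\xi,y)\in\mathbb R^2$, the input is scalar, and $D>0$ is a parameter. The constraint set has two parts:

- On the *ground* $\{|\xi|\le4D,\ |y|\le1,\ |u|\le1\}$, the dynamics are $f(x,u)=(\xi+u,0)$.
- There are finitely many *nodes*, which are states with $y\ge2$. Each has between one and three admissible inputs from $\{-1,0,1\}$, with prescribed successors.

Thus $\mathbb Z$ is compact, and $f$ extends continuously to $\mathbb R^3$ by Tietze's theorem. The references are $r=((q,0),0)$ with $|q|\le3D$. The costs are $\ell(x,u,r)=|x|_{x_r}^2$ and $T(r)=q^2$.

Every test system satisfies Assumptions 1–6 with $c_3^\ell=c_4^\ell=2$ and all other constants equal to one. Indeed, a state with $\ell^*(x,r)\le1$ lies on the ground and is mapped to $x_r$ by $u=q-\xi$, and Assumption 6 holds with $\hat q=(1-\theta)q$. Hence $N_\eta=\eta$, and for $N\ge2\eta$ the constants in Theorems 1 and 2 can be taken to be absolute. Each test system also satisfies the assumptions of [9], with a system-dependent $c_6^\ell$.

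Below, $c_0>0$ is an absolute constant.

**Theorem 4.** *Let $\eta\ge16$, $N>\eta$, $\lambda\ge1$ and $V>\eta$. There are a test system and a state $x\in\mathcal X_{N,\eta}$ with $V_\infty(x)\le V$ such that every closed-loop solution satisfies*
$$J^{\rm d}_\infty(x,\mu_{N,\eta})\ge c_0V^{3/2}\min\{\eta,\lambda\sqrt V\}.$$

The proof is in Appendix C. The controller there keeps postponing a costly manoeuvre that would allow fast motion afterwards. For large $\eta$ and $\lambda\ge4\eta/\sqrt V$, the system depends on neither $N$ nor $\lambda$, and $V_\infty(x)=V$. The conclusion of Theorem 3 can therefore fail if $V_\infty(x)$ exceeds $\eta$ by any amount.

Next, we say that a deterministic controller has *lookahead $N$* if its first input is determined by the following information: $x$, $D$, the design parameters, and the admissible inputs and successors of all states reachable from $x$ within $N$ steps. Its later inputs are unrestricted. We call it *safe* if it satisfies the constraints and has finite cost from every $x\in\mathcal X_{N,\eta}$ of every test system. With a fixed rule for selecting minimizers, both of our schemes are safe and have lookahead $N$.

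**Theorem 5.** *Let $\eta\ge16$, $N>\eta$ and $V\ge14N$. For every safe controller with lookahead $N$, there are a test system and a state $x\in\mathcal X_{N,\eta}$ with $V_\infty(x)\le V$ whose closed-loop cost is at least $c_0V(\eta+\sqrt V)$.*

The proof, in Appendix D, is an adversary argument of the kind used for online algorithms [17].

The test systems have disconnected constraint sets. The growth $V^{3/2}$, however, already occurs for a linear system on a polytope. Take the ground dynamics and the same costs, without nodes, and replace $|u|\le1$ by $|u|\le1+2Dy$. Assumption 5 holds with $\sigma=1$ and $\gamma=2$, by applying $u=0$ first. The state $x=(2D,1)$ has $V_\infty(x)=4D^2+1$. For $2\le\eta\le D^2/4$ and $N>\eta$ it is feasible, but every feasible prediction has $\xi(1)\ge2D-2\sqrt\eta\ge D$. Afterwards $|u|\le1$, so the closed-loop cost is at least $D^3/3$.

## VIII. Example: a larger cost bound can be harmful

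We vary only the cost bound, keeping the system and the initial state fixed. Let $V$ be large, $N=\lceil2V\rceil$, $\lambda=V^3$ and $\beta=1/2$. Take the system of Appendix C for $\eta=V/2$, so that $D=\sqrt V/4$, and remove its shortcut.

With $d=(3V/2)^{1/3}=o(D)$, add the initial node $x=(2D+d,2)$. It has three successors:

- the node $a_0=(2D,2)$;
- the ground state $(2D+d,0)$;
- a node $(-2D-d,\bar y)$ that leads to the origin, where $\bar y^2=V-2(2D+d)^2-4$.

The last route costs $V$, and the others cost at least $D^3/3$, so $V_\infty(x)=V$.

For $\eta=V/2$, the last route is infeasible, since its first two stages cost $V+2q^2$. By (28) in Appendix C, the ground route is feasible only if $q>2D$. The route that exits at $a_0$ with $q=2D-2$ has a tracking cost of at most $(d+2)^2+4+26\eta/27\le\eta$, see (29). Its objective is at most $\eta+\lambda(2D-2)^2<\lambda(2D)^2$. The closed loop thus moves to $a_0$, and by Appendix C its cost is at least of order $\eta D^3$.

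For $\eta=4$, the ground route with $q=2D+d$ is feasible. Theorems 1 and 2 now give the following costs.

| Cost bound | Closed-loop cost |
|---|---|
| $\eta=4$ | $O(V^{3/2})$ |
| $\eta=V/2$ | $\Theta(V^{5/2})$ |
| $\eta=V/2$ with (24) | $O(V^2)$ |
| $\eta=V$ | $V+O(1)$ |

## IX. Conclusion

We bounded the transient performance of MPC for tracking without terminal ingredients on its whole feasible set. Under our assumptions, the cost bound $\eta$ acts as a threshold. States with an optimal cost of at most $\eta$ are controlled near-optimally for large $N$ and $\lambda$. Above the threshold, the worst-case cost for large $\lambda$ has order $\eta V^{3/2}$, and shrinking the bound online reduces it to at most order $\eta V+V^{3/2}$.

These results describe orders of growth, and the constants may be conservative for a given plant. Whether the order $\eta V^{3/2}$ can occur for linear systems with convex constraints remains open.

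## Appendix

### A. Proofs of Lemmas 1 and 3

Let $\bar x_k=x_u(k,x)$, $\bar\ell_k=\ell(\bar x_k,u(k),r)$, $J=\mathcal J_N^{\rm s}(x,r)$ and $b=\min\{\bar\ell_0,\sigma\}$. Replacing $w$ by $\max\{w,\gamma\sigma\}$ does not change $\alpha_N(w)$, so we assume $w\ge\gamma\sigma$. Then $J\le(w/\sigma)b$. This follows from Assumption 5 if $\bar\ell_0\le\sigma$, and from $J\le w$ otherwise.

For any integer $P$ with $w/\sigma<P\le N$, there is consequently an index $p\in\mathbb I_{1:P-1}$ with
$$\bar\ell_p\le\frac{J-\bar\ell_0}{P-1}\le\frac{w/\sigma-1}{P-1}\,b\le\frac w{\sigma P}\,b.\tag{27}$$

For Lemma 1, take $P=N$, so that $\bar\ell_p\le\sigma$. From $x^+$, apply $u(1),\dots,u(p-1)$, followed by an optimal sequence of length $N-p+1$ from $\bar x_p$. Assumption 5 gives
$$\mathcal J_N^{\rm s}(x^+,r)\le\sum_{k=1}^{p-1}\bar\ell_k+\gamma\bar\ell_p\le J-\bar\ell_0+(\gamma-1)\bar\ell_p,$$
and (27) yields (12).

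For Lemma 3, take $w=\eta$ and $P=\lceil N_\eta/(1-\beta)\rceil$. Then $P\le N$ and $P\le C\eta$. By (27),
$$\bar\ell_p\le(1-\beta)\sigma,\qquad(\gamma-1)\bar\ell_p\le(1-\beta)\bar\ell_0.$$
Let $d=|\hat r|_r\le c_{\rm b}\bar\ell_0/\eta\le c_{\rm b}\le1$. By (5),
$$\hat\ell_k:=\ell(\bar x_k,u(k),\hat r)\le\bar\ell_k+(c_5^\ell+c_6^\ell+c_7^\ell\bar\ell_k)\,d.$$
Choose $c_{\rm b}$ with $(c_5^\ell+c_6^\ell+c_7^\ell\sigma)c_{\rm b}\le\beta\sigma$, so that $\hat\ell_p\le\sigma$. The same candidate, now continued optimally for $\hat r$ from $\bar x_p$, gives
$$\begin{aligned}\mathcal J_N^{\rm s}(x^+,\hat r)&\le\sum_{k=1}^{p-1}\hat\ell_k+\gamma\hat\ell_p\\&\le J-\beta\bar\ell_0+\gamma\big((c_5^\ell+c_6^\ell)P+c_7^\ell\eta\big)d\\&\le J-\beta\bar\ell_0+Cc_{\rm b}\bar\ell_0.\end{aligned}$$
The last constant does not depend on $c_{\rm b}$. Reducing $c_{\rm b}$ until $Cc_{\rm b}\le\beta$ completes the proof. ∎

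### B. Proof of Lemma 2

Write $\bar\ell=\ell(x,u(0),r)$, $\rho=|r|_{r_{\rm d}}$ and $H=H^*_{N,\eta}(x)$. Suppose that $|\hat r|_r\le d$ and $c_3^\ell\bar\ell+c_4^\ell d^2\le\sigma$. By (4), Assumption 5 and $\eta\ge\gamma\sigma$, the reference $\hat r$ is then feasible, and
$$\lambda T(r)\le H\le\gamma(c_3^\ell\bar\ell+c_4^\ell d^2)+\lambda T(\hat r).\tag{$*$}$$

We first show that $\bar\ell\ge c\min\{1,\rho^2\}$. This is clear if $\rho=0$ or $c_3^\ell\bar\ell>\sigma/2$. Otherwise, fix $\varepsilon\in(0,1]$ with $c_4^\ell\varepsilon^2\le\sigma/2$ and $\gamma c_4^\ell\varepsilon\le c^{\rm r}/2$. Take $\hat r$ from (8) with $d=\varepsilon\min\{1,\rho\}$. Since $\lambda\ge1$, $(*)$ implies
$$c^{\rm r}d\rho\le\gamma c_3^\ell\bar\ell+\tfrac12c^{\rm r}d\rho.$$
Hence $\bar\ell\ge c\,d\rho\ge c\min\{1,\rho^2\}$.

It follows that if $\bar\ell$ is below a sufficiently small constant, then $\rho^2\le C\bar\ell$ and $c_3^\ell\bar\ell+c_4^\ell\rho^2\le\sigma$. In this case, $(*)$ with $\hat r=r_{\rm d}$ and $d=\rho$ gives $H\le C\bar\ell$. In the remaining case, $\bar\ell\ge c$. ∎

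### C. Proof of Theorem 4

From a ground state $(\xi,0)$ with $|\xi-q|=s$, the optimal infinite horizon tracking cost is
$$g(s)=\sum_{k\ge0}(s-k)_+^2\ge s^3/3.\tag{28}$$
A prediction with cost at most $\eta<N$ contains a stage of cost less than one, that is, a ground state with $|\xi-q|<1$. A feasible prediction that lands on the ground at distance $s$ from $q$ therefore pays at least $g(s)$ on the ground within its horizon.

Let $D=\sqrt V/4$ and $\Lambda=\min\{\eta,\lambda D\}$. It suffices to obtain a closed-loop cost of order $\Lambda D^3$.

The initial node is $a_0=(2D,2)$. One of its successors is the *shortcut* node $(-2D,\sqrt{V/2-4})$, which leads to the origin. For a reference $q$, these two nodes cost $V+2q^2>\eta$. Thus $V_\infty(a_0)\le V$, but no feasible prediction uses the shortcut.

If $\Lambda<3240$, let $(2D,0)$ be the only other successor of $a_0$. Then $a_0$ is feasible with $q=2D$, and the closed loop pays at least $g(2D)\ge8D^3/3$. This suffices.

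Now let $\Lambda\ge3240$, and set
$$L=\lfloor\Lambda/27\rfloor\ge120,\qquad\nu=120/L\le1,\qquad M=\lfloor D/\nu\rfloor.$$
For $j\in\mathbb I_{0:M}$, introduce the nodes $a_j=(\xi_j,2)$ with $\xi_j=2D-j\nu\in[D,2D]$. At $a_j$ there are two options:

- *continue* to $a_{j+1}$, if $j<M$;
- *exit* through the chain of nodes $(\xi_j,2+i/L)$, $i\in\mathbb I_{1:L}$, which ends in the ground state $(\xi_j,0)$.

For $q=0$, each chain costs at least $LD^2>V$, so $V_\infty(a_0)=V$.

With $e=\xi_j-q$, the optimal infinite horizon tracking cost of an immediate exit is
$$E(e)=(L+1)e^2+Y+g(|e|),\qquad Y=4+\sum_{i=1}^L(2+i/L)^2\le4+9L.$$
Since $g(2)=5$,
$$E(0)\le E(2)\le13L+13\le26\Lambda/27.\tag{29}$$
Exiting with $e=0$ or $e=2$ is therefore feasible. In particular, $a_0\in\mathcal X_{N,\eta}$.

Suppose that a minimizer of (9) at $a_j$, $j<M$, exits immediately. By the observation after (28), $E(e)\le\eta$ and the optimal value is at least $E(e)+\lambda q^2$. We derive a contradiction in three steps.

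First, $e\ge1$. Otherwise $q>\xi_j-1$, and since $\xi_j\ge D\ge3$,
$$\lambda q^2-\lambda(\xi_j-2)^2>\lambda(2\xi_j-3)\ge\lambda D\ge\Lambda>E(2).$$
Exiting with $e=2$ would then be strictly better.

Second, $e\le108$. Note that $\Lambda<27(L+1)$. If $\Lambda=\eta$, then $(L+1)e^2\le\eta$ gives $e^2<27$. If $\Lambda=\lambda D$, comparison with $e=0$ gives
$$(L+1)e^2\le E(e)-E(0)\le\lambda\big(\xi_j^2-(\xi_j-e)^2\big)\le4\Lambda e,$$
so $e<108$.

Third, keep the reference, continue for one step and then exit. This costs at most $e^2+4+E(e-\nu)$. Since $\nu\le1\le e\le108$ and $g$ is increasing,
$$E(e)-E(e-\nu)\ge(L+1)\nu(2e-\nu)\ge120e>e^2+4.$$
This candidate is feasible and strictly better, which is the desired contradiction.

The closed loop therefore visits all of $a_0,\dots,a_M$. Its cost is at least $(M+1)D^2\ge LD^3/120$, and $L\ge\Lambda/28$. ∎

### D. Proof of Theorem 5

Let $D=\sqrt V/4$, $x=(2D,2)$ and $L=\lfloor(\eta-4)/9\rfloor\ge\eta/48$. The node $x$ has two successors.

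The first starts the chain $(2D,2+i/L)$, $i\in\mathbb I_{1:L}$, which ends in $(2D,0)$. For $q=2D$ this route costs at most $4+9L\le\eta$, so $x\in\mathcal X_{N,\eta}$.

The second starts the chain $(0,2+i/(N+1))$, $i\in\mathbb I_{1:N+1}$. We define two test systems that differ only at its last node. In the first system this node leads to the origin, and in the second it leads to itself.

The last node cannot be reached within $N$ steps, so the controller chooses the same first input in both systems. Entering the second chain has infinite cost in the second system. A safe controller therefore takes the first chain in both. By (28), it pays at least
$$4D^2L+g(2D)\ge\frac{\eta V}{192}+\frac{V^{3/2}}{24}.$$
In the first system, $V_\infty(x)\le4D^2+4+9(N+1)\le V$, because $V\ge14N$ and $N>16$. ∎
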